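\documentclass[twoside,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hv}{\hat{\mathbf{v}}}
\newcommand{\ax}{\mathbf{x}}
\newcommand{\af}{\mathbf{f}}
\newcommand{\ag}{\mathbf{g}}
\newcommand{\ab}{\mathbf{b}}
\newcommand{\an}{\mathbf{n}}
\newcommand{\ad}{\mathbf{d}}
\newcommand{\opC}{\mathsf{C}}
\newcommand{\nT}[1]{\|#1\|_T}

\begin{document}

\title{A Short Convergence Proof for Federated Semi-Supervised Learning with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated semi-supervised learning (Fed-SSL) trains a shared model together with pseudo labels for the clients' unlabeled data. For this problem, Wang, Wang, Sun and Chang proposed the Fed-SHVR algorithm and stated an $\mathcal{O}(1/\sqrt{T})$ bound after $T$ communication rounds, for nonconvex costs, non-i.i.d.\ data and unequal numbers of local steps. We give a short, self-contained proof of their theorem with its original step-size range and constants. The main observation is that, over the whole run, the gradient corrections are obtained from the stochastic gradients by a linear map of norm at most one. A single triangle inequality then controls the client drift, and no potential function or drift recursion is needed. The proof also covers the uncorrected first round, which the original argument omits, and it gives a sharper bound whose leading term has linear speedup in the number of clients.
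\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a common model by running several steps of stochastic gradient descent (SGD) on their own data between communications \cite{fedavg}. Two effects can bias this procedure. Non-i.i.d.\ data make the local models drift apart, which SCAFFOLD \cite{scaffold} and VRL-SGD \cite{vrl} counter with a gradient correction. Unequal numbers of local steps change the weights of the clients, which FedNova \cite{fednova} counters with normalized averaging.

When most of the data are unlabeled, the pseudo labels form a second block of variables. Wang, Wang, Sun and Chang \cite{source} combined both remedies with exact minimization over this block, and called the resulting algorithm Fed-SHVR. Their main theorem bounds its optimality gap without convexity and without a bound on gradient dissimilarity. The purpose of this paper is to prove that theorem by a simpler argument.

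\subsection{Related Works}
The only earlier proof of the theorem that we know is in \cite[Appendix C]{source}. It follows two error sequences: the distances from the server model to the current local iterates (the drift), and to those of the preceding round (the lag). Each is bounded in terms of the other, and a multiple of the lag is added to the objective to form a potential function.

This plan is familiar from problems with one block. The nonconvex analysis of SCAFFOLD \cite{scaffold} combines separate lemmas for the server variance, the lag and the drift. The analysis in \cite{huang} uses a Lyapunov function with three terms. The bound for VRL-SGD \cite{vrl} contains an extra term for the heterogeneity in the first round, which is removed by a warm-up. Later work treats networks \cite{kgt,stgt} and Hessian similarity \cite{hessian}. For semi-supervised problems, \cite{fedvra} studies a primal-dual method and \cite{fedcpsl} a personalized method with momentum. These results concern other algorithms or other hypotheses.

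Our proof borrows several ideas. Estimating norms of whole sequences, among them the successive gradient differences, is the small-gain method that Nedi\'c, Olshevsky and Shi \cite{diging} applied to gradient tracking for strongly convex problems. The closed form of the correction is from \cite{vrl,source}, and the descent estimate is the usual one \cite{fednova,source}. Bounding local gradients by local function values, in place of a dissimilarity assumption, appears in \cite{huang}. The stability of a minimizer under quadratic growth is classical \cite[Section 4.4]{bs}. We derive each of these estimates where it is used.

\subsection{Contributions}
\begin{itemize}
\item {\bf Simpler analysis:} We write the correction as a linear map of norm at most one on the whole run. This removes the lag sequence, the coupled recursions and the potential function. Unequal weights and step counts are absorbed in the norm, and the theorem follows from three scalar inequalities.
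\item {\bf Full statement:} We prove the bound with the constants and the step-size range stated in \cite{source}. This closes two gaps in the original argument (Remark~\ref{rem:gaps}).
\item {\bf Sharper bound:} The same proof bounds the average gap for every admissible step size, and shows that the noise entering through the drift is of second order in the step size (Remark~\ref{rem:speed}).
\end{itemize}

{\bf Synopsis:} Sections~\ref{sec:PF} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:CA} states the theorem, and Section~\ref{sec:conc} concludes. The entire proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:ex} gives two examples about the statement, which the proof does not use.

\section{Problem Formulation}\label{sec:PF}
There are $K$ clients, with weights $\omega_k\ge0$ that sum to one. They share a model $\theta$. The pseudo labels $\hv_k$ of client $k$ range over a finite product $\mathcal V_k$ of probability simplices. The Fed-SSL problem of \cite{source} is
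\begin{equation}\label{eq:prob}
\min_{\theta,\ \hv_k\in\mathcal V_k}\ F(\theta,\hv)\triangleq\sum_{k=1}^K\omega_kF_k(\theta,\hv_k),
\end{equation}
where
\[
F_k(\theta,\hv_k)=\ell_k(\theta,\hv_k)+\alpha_1r_1(\hv_k)+\alpha_2r_2(\theta).
\]
Here $\ell_k$ is the cross entropy on the labeled data plus $\alpha_0$ times the cross entropy on the pseudo-labeled data. The regularizers $r_1$ and $r_2$ are Kullback--Leibler divergences of the pseudo labels and of the predictions from the uniform distribution. The coefficients satisfy $\alpha_0,\alpha_2\ge0$ and $\alpha_1>0$.

We use only two features of this model: $F_k\ge0$, and $\ell_k$ is affine in $\hv_k$.

\section{The Fed-SHVR Algorithm}\label{sec:alg}
Client $k$ takes $\tau_k\ge1$ local steps of size $\eta>0$ per round, and $\bar\tau=\sum_k\omega_k\tau_k$. The algorithm starts from a model $\theta^1$, feasible pseudo labels $\hv^1$ and corrections $\ad_k^1=0$. Round $t=1,\dots,T$ has three parts.

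\textbf{Client Update:} Client $k$ sets $\theta_k^{t,0}=\theta^t$ and computes
\begin{align}
\hv_k^{t+1}&=\arg\min_{\hv_k\in\mathcal V_k}F_k(\theta^t,\hv_k),\label{eq:label}\\
\theta_k^{t,q}&=\theta_k^{t,q-1}-\eta\big(\ag_k^{t,q}+\ad_k^t\big),\quad q=1,\dots,\tau_k,\label{eq:local}
\end{align}
where $\ag_k^{t,q}$ is a stochastic gradient of $F_k(\cdot,\hv_k^{t+1})$ at $\theta_k^{t,q-1}$, evaluated on a fresh, independently drawn mini-batch.

\textbf{Server Update:} The new model is
\begin{equation}\label{eq:server}
\theta^{t+1}=\theta^t-\eta\bar\tau\sum_{k=1}^K\omega_k\frac{\theta^t-\theta_k^{t,\tau_k}}{\eta\tau_k}.
\end{equation}

\textbf{Correction Update:} Client $k$ sets
\begin{equation}\label{eq:corr}
\ad_k^{t+1}=\ad_k^t+\frac{\theta^t-\theta^{t+1}}{\eta\bar\tau}-\frac{\theta^t-\theta_k^{t,\tau_k}}{\eta\tau_k}.
\end{equation}

These are the iterates of \cite[Algorithm 1]{source}. There, \eqref{eq:server} and \eqref{eq:corr} are listed at the start of the next round, and the initialization gives $\theta^1=\theta^0$ and $\ad_k^1=0$.

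\section{Convergence Analysis}\label{sec:CA}
\subsection{Assumptions}
The assumptions are those of \cite{source}, except that we do not need $r_1$ to be differentiable. The norm on models is Euclidean. Any fixed norm may be used on pseudo labels.

\begin{assumption}\label{as:reg}
On each $\mathcal V_k$, the function $r_1$ is continuous and $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
There is $L>0$ such that, for all $k$, $\theta,\theta'$ and $\hv_k,\hv_k'\in\mathcal V_k$,
\begin{multline*}
\|\nabla_\theta F_k(\theta,\hv_k)-\nabla_\theta F_k(\theta',\hv_k')\|^2\\
\le L^2\big(\|\theta-\theta'\|^2+\|\hv_k-\hv_k'\|^2\big).
\end{multline*}
\end{assumption}

\begin{assumption}\label{as:noise}
Given the mini-batches drawn before it, the noise
$\an_k^{t,q}=\ag_k^{t,q}-\nabla_\theta F_k(\theta_k^{t,q-1},\hv_k^{t+1})$
has mean zero and second moment at most $\sigma^2$.
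\end{assumption}

Since the clients sample independently, we may regard the draws as made in the lexicographic order of $(t,k,q)$.

\subsection{Convergence Analysis of Fed-SHVR}
Progress is measured by the optimality gap
\begin{equation}\label{eq:gap}
g_t\triangleq\E\Big[\|\nabla_\theta F(\theta^t,\hv^{t+1})\|^2+\sum_{k=1}^K\omega_k\|\hv_k^{t+1}-\hv_k^t\|^2\Big].
\end{equation}
In \cite{source} the second term is printed outside the expectation. It is random, and it has to be read in expectation (Example~1 in Appendix~\ref{app:ex}). Put
\[
\hat\tau=\max_k\tau_k,\quad a_\tau=(\hat\tau-1)(2\hat\tau-1),\quad s=\sum_{k=1}^K\frac{\omega_k^2}{\tau_k}.
\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:reg}--\ref{as:noise} hold and, with $1/0=\infty$, let
\begin{equation}\label{eq:step}
\eta\le\min\Big\{\frac{4\mu\alpha_1}{\bar\tau(2L^2+1)},\ \frac1{L\sqrt{15a_\tau}},\ \frac1{2L\bar\tau}\Big\}.
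\end{equation}
Then
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^Tg_t\le\frac{8\E[F(\theta^1,\hv^1)]}{\eta\bar\tau T}
+\big(8\eta L\bar\tau s+30\eta^2L^2a_\tau\big)\sigma^2.
\end{equation}
In particular, if $\eta=\sqrt{K/(T\bar\tau)}$ satisfies \eqref{eq:step}, then
\begin{equation}\label{eq:orig}
\min_{1\le t\le T}g_t\le\frac{8\E[F(\theta^1,\hv^1)]}{\sqrt{KT\bar\tau}}+\sqrt{\frac K{T\bar\tau}}\,c_1\sigma^2,
\end{equation}
where $c_1=\frac8{\bar\tau}\big(\frac{33}8a_\tau+\frac32\bar\tau^2s\big)L$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

The last assertion is \cite[Theorem 1]{source}.

\begin{remark}\label{rem:gaps}
Lemma~\ref{lem:drift} below takes the place of the coupled estimates in \cite[Lemmas 2 and 3]{source}, and Lemma~\ref{lem:descent} is the plain descent inequality, without the potential of \cite[Lemma 4]{source}.

Most of Lemma~\ref{lem:var} concerns a case that \cite{source} does not treat. There, the correction is expressed through the gradients of the preceding round even for $t=1$, when no such round exists and $\ad_k^1=0$. An additional argument is necessary: the original proof uses only $F\ge0$, and \eqref{eq:orig} can fail if $F_k\ge0$ is weakened to $F\ge0$ (Example~2 in Appendix~\ref{app:ex}).

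The proof of \cite[Lemma 4]{source} also invokes $\eta\le1/(11La_\tau)$ and $\eta\le4\mu\alpha_1/(\bar\tau+a_\tau L^2)$. These do not follow from \eqref{eq:step}, and we use neither.
\end{remark}

\begin{remark}\label{rem:speed}
For $\omega_k=1/K$, $\tau_k=\tau$ and $\eta=\sqrt{K/(T\tau)}$, the right side of \eqref{eq:avg} is at most
\[
\frac{8\big(\E[F(\theta^1,\hv^1)]+L\sigma^2\big)}{\sqrt{KT\tau}}+\frac{60K\tau L^2\sigma^2}{T}.
\]
The leading term has the linear speedup known for one block \cite{scaffold,vrl}. By comparison, the noise term in \eqref{eq:orig} has order $L\sigma^2\sqrt{K\tau/T}$ when $\tau\ge2$.
\end{remark}

\section{Conclusion}\label{sec:conc}
We have proved the convergence theorem for Fed-SHVR by estimating the whole run in one norm. The correction turns each local gradient into its change over one round plus the previous global gradient, and it at most doubles the remaining errors. This bounds the drift directly, and the ordinary descent inequality then gives the theorem with its stated constants.

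\appendices
\section{The Proof of Theorem~\ref{thm}}\label{app:proof}
\subsection{Notation}
By conditioning, it suffices to prove \eqref{eq:avg} for deterministic $(\theta^1,\hv^1)$. All second moments below are finite, because the gradients grow at most linearly in $\theta$ and the noise has bounded variance. With $\gamma=\eta\bar\tau$, $\rho=\eta^2L^2a_\tau$ and $m=\mu\alpha_1$, condition \eqref{eq:step} reads
\begin{equation}\label{eq:cond}
\gamma(1+2L^2)\le4m,\qquad\rho\le\tfrac1{15},\qquad\gamma L\le\tfrac12.
\end{equation}
The label update \eqref{eq:label} minimizes an $m$-strongly convex function, so for all $\hv_k\in\mathcal V_k$,
\begin{equation}\label{eq:growth}
F_k(\theta^t,\hv_k)-F_k(\theta^t,\hv_k^{t+1})\ge\frac m2\|\hv_k-\hv_k^{t+1}\|^2.
\end{equation}

For an array $\ax=(\ax_k^{t,q})$ of random vectors, define the seminorm
\[
\nT{\ax}^2=\frac1T\sum_{t=1}^T\sum_{k=1}^K\frac{\omega_k}{\tau_k}\sum_{q=1}^{\tau_k}\E\|\ax_k^{t,q}\|^2
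\]
and the means $\tilde\ax_k^t=\frac1{\tau_k}\sum_q\ax_k^{t,q}$ and $\bar\ax^t=\sum_k\omega_k\tilde\ax_k^t$. An array is constant in any index it lacks. Let $\ax^-$ be $\ax$ delayed by one round, with zeros in round $1$, and put
\[
\opC\ax=(\tilde\ax-\bar\ax)^-.
\]
Averaging, subtracting the mean and delaying do not increase a mean square. Hence
\begin{equation}\label{eq:contr}
\nT{\bar\ax},\ \nT{\ax^-},\ \nT{\opC\ax}\ \le\ \nT{\ax}.
\end{equation}

By \eqref{eq:local}, $(\theta^t-\theta_k^{t,\tau_k})/(\eta\tau_k)=\tilde\ag_k^t+\ad_k^t$. If $\bar\ad^t=0$, as holds for $t=1$, then \eqref{eq:server} and \eqref{eq:corr} give $\theta^{t+1}=\theta^t-\gamma\bar\ag^t$ and $\ad_k^{t+1}=\bar\ag^t-\tilde\ag_k^t$, so that $\bar\ad^{t+1}=0$. Thus, in all rounds,
\begin{equation}\label{eq:form}
\theta^{t+1}=\theta^t-\gamma\bar\ag^t,\qquad\ad=-\opC\ag.
\end{equation}

Split $\ag=\af+\ab+\an$ into the gradient at the server model, the drift error and the noise:
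\[
\af_k^t=\nabla_\theta F_k(\theta^t,\hv_k^{t+1}),\quad
\ab_k^{t,q}=\nabla_\theta F_k(\theta_k^{t,q-1},\hv_k^{t+1})-\af_k^t.
\]
Let $V_t=\sum_k\omega_k\E\|\hv_k^{t+1}-\hv_k^t\|^2$ and
\begin{gather*}
G=\nT{\bar\af}^2,\qquad V=\frac1T\sum_{t=1}^TV_t,\qquad B=\nT{\ab}^2,\\
Q=G+B+\sigma^2,\qquad\Delta=\frac{F(\theta^1,\hv^1)}{\gamma T}.
\end{gather*}
The left side of \eqref{eq:avg} is $G+V$. By Assumption~\ref{as:noise}, $\an_k^{t,q}$ is orthogonal in mean square to $\bar\af^t$, to $\ab_k^{t,q}$ and to the other noise vectors. Together with \eqref{eq:contr}, this gives
\begin{equation}\label{eq:noise}
\E\|\bar\an^t\|^2\le s\sigma^2,\quad\nT{\ab+\an}^2\le B+\sigma^2,\quad\nT{\bar\ag}^2\le2Q.
\end{equation}

\subsection{Some Auxiliary Lemmas}
The first lemma is the main step.

\begin{lemma}\label{lem:drift}
$B\le2\rho\big(Q+\nT{\af-\af^-}^2\big)$.
\end{lemma}
\begin{proof}
Assumption~\ref{as:smooth}, \eqref{eq:local} and Cauchy--Schwarz give
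\[
\|\ab_k^{t,q}\|^2\le\eta^2L^2(q-1)\sum_{j=1}^{\tau_k}\|\ag_k^{t,j}+\ad_k^t\|^2.
\]
Now $\sum_{q\le\tau_k}(q-1)\le\hat\tau(\hat\tau-1)/2\le a_\tau/3$, the last inequality being $(\hat\tau-1)(\hat\tau-2)\ge0$. So $B\le\frac\rho3\nT{\ag+\ad}^2$. Since $\tilde\af=\af$, \eqref{eq:form} yields
\[
\ag+\ad=(\mathsf I-\opC)\ag=(\af-\af^-)+\bar\af^-+(\mathsf I-\opC)(\ab+\an).
\]
By \eqref{eq:contr} and \eqref{eq:noise},
\[
\nT{\ag+\ad}\le\nT{\af-\af^-}+\sqrt G+2\sqrt{B+\sigma^2}.
\]
By Cauchy--Schwarz, the square of the right side is at most $6\big(\nT{\af-\af^-}^2+Q\big)$.
\end{proof}

\begin{lemma}\label{lem:var}
If $G+V\ge8\Delta$, then $\nT{\af-\af^-}^2\le\frac32Q+L^2V$.
\end{lemma}
\begin{proof}
By Assumption~\ref{as:smooth} and \eqref{eq:form}, the rounds $t\ge2$ contribute at most
\[
L^2\gamma^2\nT{\bar\ag}^2+L^2V\le\tfrac12Q+L^2V.
\]
Round $1$ contributes $Z/T$, where $Z=\sum_k\omega_k\|\af_k^1\|^2$. It remains to show that $Z\le TQ$.

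Smoothness and $F_k(\theta^1-\af_k^1/L,\hv_k^2)\ge0$ imply $\|\af_k^1\|^2\le2LF_k(\theta^1,\hv_k^2)$. Hence, by \eqref{eq:cond} and \eqref{eq:growth},
\begin{equation}\label{eq:Z}
8Z\le\frac8\gamma F(\theta^1,\hv^2)\le8T\Delta-V_1\le TG+\sum_{t=2}^TV_t.
\end{equation}
For $t\ge2$, put $\delta=\|\hv_k^{t+1}-\hv_k^t\|$. By Assumption~\ref{as:smooth}, the function $\phi=F_k(\cdot,\hv_k^t)-F_k(\cdot,\hv_k^{t+1})$ is $L\delta$-Lipschitz. Adding \eqref{eq:growth} for rounds $t$ and $t-1$ gives
\[
m\delta^2\le\phi(\theta^t)-\phi(\theta^{t-1})\le L\delta\gamma\|\bar\ag^{t-1}\|.
\]
As $4m\ge\gamma(1+2L^2)\ge2\sqrt2\,\gamma L$, we get $\delta^2\le2\|\bar\ag^{t-1}\|^2$. Thus $\sum_{t\ge2}V_t\le4TQ$ by \eqref{eq:noise}, and \eqref{eq:Z} gives $8Z\le5TQ$.
\end{proof}

\begin{lemma}\label{lem:descent}
$4G+(1+2L^2)V\le8\Delta+4B+8\gamma Ls\sigma^2$.
\end{lemma}
\begin{proof}
We have $\bar\af^t=\nabla_\theta F(\theta^t,\hv^{t+1})$. By smoothness, \eqref{eq:form} and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$,
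\begin{align*}
&\E\big[F(\theta^{t+1},\hv^{t+1})-F(\theta^t,\hv^{t+1})\big]\\
&\le\E\big[-\gamma\langle\bar\af^t,\bar\af^t+\bar\ab^t\rangle+L\gamma^2\|\bar\af^t+\bar\ab^t\|^2+L\gamma^2\|\bar\an^t\|^2\big]\\
&\le\frac\gamma2\E\big[\|\bar\ab^t\|^2-\|\bar\af^t\|^2\big]+L\gamma^2s\sigma^2,
\end{align*}
where the last line uses $L\gamma^2\le\gamma/2$ and \eqref{eq:noise}. By \eqref{eq:cond} and \eqref{eq:growth},
\[
\E\big[F(\theta^t,\hv^{t+1})-F(\theta^t,\hv^t)\big]\le-\frac\gamma8(1+2L^2)V_t.
\]
Add the two inequalities, sum over $t$ and multiply by $8/(\gamma T)$. The claim follows from $F\ge0$ and $\nT{\bar\ab}^2\le B$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm}}
If $G+V<8\Delta$, then \eqref{eq:avg} already holds. Otherwise, Lemmas~\ref{lem:drift} and~\ref{lem:var} and $\rho\le\frac1{15}$ give
\[
B\le5\rho Q+2\rho L^2V\le\tfrac13(G+B)+5\rho\sigma^2+\tfrac2{15}L^2V,
\]
so $4B\le2G+\frac45L^2V+30\rho\sigma^2$. Inserting this in Lemma~\ref{lem:descent}, we obtain
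\[
2G+V\le8\Delta+(8\gamma Ls+30\rho)\sigma^2,
\]
which implies \eqref{eq:avg}. Finally, $\eta L\le1/(2\bar\tau)$ gives
\[
8\gamma Ls+30\rho\le\eta L\Big(8\bar\tau s+\frac{15a_\tau}{\bar\tau}\Big)\le\eta c_1,
\]
and $\gamma T=\sqrt{KT\bar\tau}$ when $\eta=\sqrt{K/(T\bar\tau)}$. This proves \eqref{eq:orig}.\hfill$\square$

\section{Two Examples}\label{app:ex}
\textbf{Example 1:} \emph{The label term in \eqref{eq:gap} needs an expectation.} Take $K=\tau_1=1$, $\alpha_0=\alpha_1=1$, one unlabeled sample and standard Gaussian gradient noise. Let the classifier output $p(\theta)=\mathrm{softmax}(\sin\theta,0)$ on every input. Assumptions~\ref{as:reg}--\ref{as:noise} hold, and $\hv^{t+1}=p(\theta^t)$. Start from $\theta^1=\pi/2$ and the uniform label.

For every $T$, with positive probability $\sin\theta^t$ lies alternately above $\frac12$ and below $-\frac12$ for $t\le T$. On this event, all the distances $\|\hv^{t+1}-\hv^t\|$ exceed a positive constant independent of $T$. The right side of \eqref{eq:orig} tends to zero, so the bound cannot hold almost surely with the label term left random.

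\textbf{Example 2:} \emph{The condition $F_k\ge0$ cannot be weakened to $F\ge0$.} Take $K=2$, $\omega_1=\omega_2=\frac12$, $(\tau_1,\tau_2)=(1,2)$, $\sigma=0$, one-point label sets and $\theta^1=1$. For $z>0$, let
\[
F_1=\tfrac12\theta^2-z\theta,\qquad F_2=\tfrac12\theta^2+z\theta.
\]
Assumptions~\ref{as:reg}--\ref{as:noise} hold with $L=1$, and $F=\frac12\theta^2\ge0$. Fix $T\ge6$ so large that $\eta=\sqrt{K/(T\bar\tau)}$ satisfies \eqref{eq:step}. With $w^t=z+\ad_2^t$, the updates become $w^1=z$ and
\[
w^{t+1}=\frac\eta4(\theta^t+w^t),\qquad\theta^{t+1}=(1-\gamma)\theta^t+\gamma w^{t+1}.
\]
All terms are positive, so $\theta^t\ge\gamma(\eta/4)^{t-1}z$ for $t\ge2$. For large $z$ we therefore have $g_t=(\theta^t)^2\ge1$ for all $t\le T$, whereas the right side of \eqref{eq:orig} is $4/\sqrt{3T}<1$.

\end{document}
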